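# How Many Hidden Variables Does Relational Logistic Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational logistic regression (RLR) thresholds a polynomial of counts. Some aggregators, such as the mode, require several RLRs joined by hidden variables. In this paper, we ask how many hidden variables can be required. We prove that every deterministic RLR network with rational weights over a parent with $d\ge2$ values, whatever its size and depth, can be replaced by one with $d$ Boolean hidden variables. The replacement works for all population sizes at once, and $d$ is optimal. We then restrict the network to two levels and show that the worst-case number becomes $2^d+O(d^2)$ with rational weights and $2^{d-1}+O(d^2)$ with real weights. The last result also determines asymptotically how many polynomials are needed to describe a semialgebraic set generically, where the best upper bound known to us was of order $4^d$.

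## Introduction

An aggregator in a relational model has to be specified before the population is known. Kazemi et al. (2014) introduced RLR for this purpose and showed that its decision thresholds are exactly the polynomial ones. To model *max* and *mode*, they inserted a level of hidden variables between the parent and the child. The number of variables they inserted depends only on the range of the parent. This suggests several questions:

- Is this special to *max* and *mode*, or does the range of the parent bound the number of hidden variables for every aggregator that can be built from RLRs?
- What is lost by using only two levels?
- Do irrational weights, which appear in their Example 12, save hidden variables?

In this paper, we show that the range is all that matters. For a parent with $d\ge 2$ values, the worst-case number $N$ of hidden variables is as follows (Propositions 3, 6 and 8).

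| | Rational weights | Real weights |
|---|---|---|
| Any structure | $N=d$ | $d-1\le N\le d$ |
| Two levels | $2^d<N\le 2^d+2d^2+5d+2$ | $2^{d-1}<N\le 2^{d-1}+2d^2+3d$ |

For instance, any Boolean combination of any number of rational polynomial conditions on the numbers of *True* and *False* individuals needs only two hidden variables.

Later work on RLR has studied its behaviour as populations grow (Poole et al. 2014; Weitkämper 2021). The results closest to ours come from real algebraic geometry. A *conjunction* of strict polynomial inequalities in $\mathbb R^d$ can be rewritten with $d$ inequalities (Scheiderer 1989; Bröcker 1991). For arbitrary Boolean combinations, the theory of spaces of orderings bounds the number of polynomials in terms of $d$ (Bröcker 1984; Marshall 1993; Andradas, Bröcker, and Ruiz 1996). The best such bound we know is of order $4^d$, and we obtain the correct base and leading constant. For adaptively chosen polynomial tests, Grigoriev (2000) gives a bound logarithmic in the number of sign conditions, which grows with the description of the set. We obtain the exact worst case, $d+1$ tests, for rational polynomials on counts.

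Our results concern deterministic aggregators, approximated by taking large weights. We count hidden variables and do not bound the size of their formulae.

## Background

### Relational Logistic Regression

Let $R(x)$ be a parametrized random variable (PRV) with range $\{1,\dots,d\}$, where $d\ge2$. Several unary parents on one population can be merged into one such PRV. Let $n_i$ be the number of individuals with value $i$, and let $n=(n_1,\dots,n_d)$. We write *True* as $+1$ and *False* as $-1$, and put $\operatorname{sgn}p=+1$ if $p>0$ and $-1$ otherwise. An **aggregator** is a function $f:\mathbb N^d\to\{\pm1\}$.

An RLR for a Boolean PRV is a finite set of **weighted parent formulae (WPFs)** $\langle L,F,w\rangle$. Here $F$ is a Boolean formula of the parents, without equality or constants. Each WPF contributes $w$ times the number of assignments to the logical variables $L$ that satisfy $F$. The probability of *True* is the sigmoid of the total. Every polynomial in $n$ is such a total, because $R(x_1)=i_1\wedge\dots\wedge R(x_r)=i_r$ has $n_{i_1}\cdots n_{i_r}$ satisfying assignments.

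### Normal Crossings

Let $k$ be a subfield of $\mathbb R$, let $V$ be an irreducible $k$-variety of dimension $d\ge1$, and let

$$f=g(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_r)\tag{1}$$

for a Boolean function $g$ and nonzero rational functions $p_l\in k(V)$. For aggregators, $V$ is affine $d$-space. A statement holds **generically** if it holds at all real points outside a proper closed subvariety.

We use the following form of resolution of singularities (Hironaka 1964; Pirutka 2011, Lemma 3).

*There is a smooth projective $k$-variety $X$ birational to $V$, with smooth divisors $D_1,\dots,D_d$ (possibly reducible or empty), such that $D=\sum D_i$ has simple normal crossings and contains all zeros and poles of the $p_l$.*

In particular, $D_I=\bigcap_{i\in I}D_i$ has dimension at most $d-|I|$, where $D_\emptyset=X$.

Any finite set of scheme points of a projective variety has a Zariski neighbourhood on which given Cartier divisors are principal. So we can successively choose nonempty Zariski open sets $U_0,\dots,U_d$ with two properties. First, $D_i$ has an equation $a_{ij}\in k(V)$ on $U_j$. Second, $U_j$ contains the generic points of all components of all the sets $D_I\setminus(U_0\cup\dots\cup U_{j-1})$. Each choice lowers the dimensions of these sets, so

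$$D_I\subseteq U_0\cup\dots\cup U_{d-|I|}.\tag{2}$$

The functions $x_ax_b/\sum_c x_c^2$ of the homogeneous coordinates embed $M=X(\mathbb R)$ as a compact submanifold of a Euclidean space. Let $\Omega$ be the set of real points of a dense open subvariety of $\bigcap_jU_j\setminus D$ that is identified with an open part of $V$.

Near $z\in U_j(\mathbb R)$, those $a_{ij}$ that vanish at $z$ are part of a coordinate system, and no $p_l$ changes sign within one of their orthants. Hence:

$$\text{near } z,\ f \text{ is a function of the signs of } a_{1j},\dots,a_{dj}.\tag{3}$$

## Hidden Variables in RLR

**Example 1.** "The value 1 is a mode of $R$" means that $n_1\ge n_i$ for all $i$. Kazemi et al. model this with one hidden variable for each comparison, followed by an AND. Omitting the comparison of $n_1$ with itself leaves $d-1$ hidden variables.

Much larger constructions are possible, including ones whose hidden PRVs have logical variables. We allow all of them when defining an aggregator.

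**Definition 1.** An **RLR network** is a relational belief network in which $R(x)$ is observed and every other node is a Boolean PRV with an RLR. One node $Q$, without logical variables, is the output, and the others are **hidden**. In the **hard version** of the network, a variable is *True* exactly when the argument of its sigmoid is positive. An aggregator is **definable** if it is computed by the hard version of a network with rational weights.

**Proposition 1.** *An aggregator is definable if and only if it has the form (1) for integer polynomials $p_l$ that have no zeros in $\mathbb Z^d$.*

*Proof.* We claim that, for each node $S$ and tuple of values $u$, the value of $S$ on individuals with $R$-values $u$ is a fixed Boolean combination $b_{S,u}(n)$ of rational polynomial conditions $p(n)>0$.

Proceed in topological order, and fix the truth values of the finitely many earlier $b_{S',u'}$. Whether a tuple satisfies a parent formula then depends only on its $R$-values. So each WPF contributes a polynomial in $n$. A case distinction over the fixed truth values proves the claim. Now clear denominators and replace each $p$ by $2p-1$.

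Conversely, use one hidden variable for each $p_l$, and give $Q$ the WPFs $\langle\{\},g,2\rangle$ and $\langle\{\},\mathit{True},-1\rangle$. □

We use this form to extend a definable $f$ to $\mathbb R^d$. The extension is constant near every integer point.

**Definition 2.** For $k\in\{\mathbb Q,\mathbb R\}$, let $H_k(f)$ be the least $N$ with the following property. For every $\epsilon>0$, some network with weights in $k$ and $N$ hidden nodes, none having logical variables, satisfies $P(Q=f(n)\mid n)\ge1-\epsilon$ for all $n$.

Define $W_k(f)$ in the same way using **two-level** networks. In these, $R(x)$ is the only parent of the hidden variables, and all parents of $Q$ are hidden.

Given the earlier hidden values, each variable of such a network tests one polynomial. That polynomial can depend arbitrarily on those values, since they can be conjoined to the formulae. Hard networks with $N$ hidden variables are therefore the same as **$N$-trees**: procedures that ask for the signs of $N+1$ adaptively chosen polynomials and return the last answer.

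Two observations connect hard networks to Definition 2:

- All variables take their hard values with probability at least $2^{-N-1}$. So a network with $\epsilon<2^{-N-1}$ has a hard version that computes $f$.
- If a hard network computes $f$ and all its tests have absolute value at least 1 on $\mathbb N^d$, then multiplying the weights by $\lambda>0$ gives error at most $(N+1)\operatorname{sigmoid}(-\lambda)$.

The next proposition shows that, for upper bounds, it is enough to compute $f$ generically.

**Proposition 2.** *Let $f$ be definable, and let $k$ be $\mathbb Q$ or the field of real algebraic numbers. Suppose that $f=\Phi(\operatorname{sgn}q_1,\dots,\operatorname{sgn}q_N)$ generically, for nonzero rational functions $q_i$ over $k$. Then the same identity holds on all of $\mathbb N^d$ for some polynomials $q_i^*$ over $k$ with $|q_i^*|\ge1$ on $\mathbb N^d$.*

*Proof.* Replacing each quotient by the product of its numerator and denominator, assume the $q_i$ are polynomials.

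For every polynomial $p$ over $k$, there is $\Lambda_p=c(1+|n|^2)^e$, with positive integers $c,e$, such that $|\Lambda_pp|\ge1$ at the integer points where $p\ne0$. To see this, scale $p$ to have algebraic integer coefficients. A nonzero $p(n)$ then has a nonzero integer norm, and its conjugates grow at most polynomially in $n$. Consequently, at integer points,

$$p\triangleright q:=\Lambda_p\,p\,(1+q^2)+q$$

is nonzero with the sign of $p$ if $p\neq0$, and equals $q$ otherwise.

Let $E$ be a nonzero polynomial that is divisible by all the $q_i$ and vanishes on the exceptional set. Choose $v\in\mathbb Q^d$ at which the top homogeneous part of $E$ is nonzero. For each $n$ and all small $t>0$, we have $E(n+tv)\ne0$ and $f(n+tv)=f(n)$.

The sign of $q_i(n+tv)$ is that of the first nonzero term of $q_i(n),\partial_vq_i(n),\partial_v^2q_i(n),\dots$. So it is the sign at $n$ of

$$\tilde q_i=q_i\triangleright\big(\partial_vq_i\triangleright(\cdots\triangleright\partial_v^{\deg q_i}q_i)\big),$$

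which has no integer zeros. Take $q_i^*=\Lambda_{\tilde q_i}\tilde q_i$. □

## Aggregators That Need Hidden Variables

Our lower bounds adapt the fan arguments of real algebra (Andradas, Bröcker, and Ruiz 1996) to nonnegative integer points.

Consider $N$ polynomials in $u_1,\dots,u_d$. Let the integer $B\ge2$ exceed their degrees, and put $\rho_i=B^{d-i}$. Suppose $u_i\sim\varepsilon_it^{\rho_i}$ as $t\to\infty$, where $\varepsilon\in\{\pm1\}^d$. Each nonzero polynomial is then dominated by its lexicographically largest monomial. So the vector of signs is eventually

$$c\,\chi(\varepsilon),\tag{4}$$

where $c\in\{\pm1\}^N$ records the signs of the leading coefficients. The group homomorphism $\chi:\{\pm1\}^d\to\{\pm1\}^N$ depends only on the leading exponents. A zero polynomial contributes a constant coordinate.

**Example 2.** In Example 1, take $u_1=n_1$ and $u_i=n_1-n_i$ for $i\geq2$, with $\varepsilon_1=1$. The aggregator is *True* only for $\varepsilon_2=\dots=\varepsilon_d=1$. For a two-level network, $\chi$ must therefore be injective on these $d-1$ signs, so $N\ge d-1$. The construction in Example 1 is thus optimal among two-level networks. The obstruction for $d=3$ is closely related to that of Minsky and Papert (1969) for intersections of halfspaces.

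Counts cannot be negative, but a change of coordinates lets all $d$ signs vary:

$$n_1=z_1^2+z_2,\qquad n_2=n_1+z_1,\qquad n_i=n_1+z_i\quad(i\ge3).$$

This is a bijection of $\mathbb Z^d$ with a polynomial inverse. All counts are positive when $z_1^2$ dominates every $|z_i|$.

**Example 3.** For $d=2$, the aggregator $n_2>n_1+\sqrt{n_1}$ says that $z_1>0$ and $z_2<0$. A conjunction of two signs does not have the form (4) with $N=1$. So even a Boolean parent can require a hidden variable.

**Proposition 3.** *For every $d\ge2$, there is a definable $f$ with*

$$W_{\mathbb Q}(f)>2^d,\quad W_{\mathbb R}(f)>2^{d-1},\quad H_{\mathbb Q}(f)\ge d,\quad H_{\mathbb R}(f)\ge d-1.$$

*Proof.* List all functions $g_j:\{\pm1\}^d\to\{\pm1\}$. Choose an irreducible $\mu\in\mathbb Q[T]$ with a distinct real root $\alpha_j$ for each $j$, such as the minimal polynomial of $2\cos(2\pi/p)$ for a large prime $p$. Choose disjoint open intervals $I_j$ with rational endpoints that isolate these roots. When $z_1\neq0$ and $z_2/z_1\in I_j$, let

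$$f=g_j\big(\operatorname{sgn}z_1,\ \operatorname{sgn}(z_2-\alpha_jz_1),\ \operatorname{sgn}z_3,\dots,\operatorname{sgn}z_d\big).$$

Elsewhere let $f=-1$. In the $j$th region, $z_2-\alpha_jz_1$ has the sign of $\pm z_1\mu(z_2/z_1)$ for a fixed choice of $\pm$. So $f$ is definable.

Suppose a hard two-level network computes $f$ with $N$ hidden variables and output table $\Phi$. Write its polynomials in the coordinates $z$.

*Rational weights.* Expand each nonzero hidden polynomial as

$$p(u_1,Tu_1+u_2,u_3,\dots,u_d)=\sum_\beta c_\beta(T)u^\beta.$$

Since $\mu$ is irreducible, whether $c_\beta(\alpha_j)=0$ does not depend on $j$. So the leading exponent at $T=\alpha_j$ does not depend on $j$ either.

For large integers $t$, take $z_i=\varepsilon_it^{\rho_i}$ for $i\ne2$, and $z_2=\lfloor\alpha_jz_1\rfloor+\varepsilon_2t^{\rho_2}$. The counts are positive and $z_2/z_1\to\alpha_j$. By (4), $g_j(\varepsilon)=\Phi(c_j\chi(\varepsilon))$ for some $c_j\in\{\pm1\}^N$, with the same $\chi$ for all $j$.

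*Real weights.* Expand $p(z_1,Tz_1,z_3,\dots,z_d)$ in the variables $z_i$, $i\ne2$. Choose rationals $\alpha_j'>\alpha_j$ in $I_j$ at which none of the leading coefficients, which are polynomials in $T$, vanishes. Take $z_i$ as before for $i\neq2$, and $z_2=\alpha'_jz_1$, with $t$ a multiple of all the denominators. Now the functions $g_j(\varepsilon_1,\varepsilon_1,\varepsilon_3,\dots,\varepsilon_d)$ have the form $\Phi(c_j\chi(\varepsilon))$ with a common $\chi$.

*Counting.* With $b=d$ or $b=d-1$ respectively, the map $c\mapsto\Phi(c\chi(\cdot))$ sends $\{\pm1\}^N$ onto all $2^{2^b}$ functions of $b$ signs. Some of these are nonconstant, so $\chi(\varepsilon)\ne1$ for some $\varepsilon$. If $c$ gives a constant function, then $c\chi(\varepsilon)$ gives the same function. The map is therefore not injective, and $N>2^b$.

Finally, an $h$-tree has at most $2^{h+1}-1$ tests, and asking all of them gives a two-level network. Hence $2^{h+1}-1>2^b$, and $h\ge b$. □

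## General Networks

Statement (3) suggests asking for the signs of $d$ equations of the $D_i$ and then making one final test. The difficulty is that these equations exist only locally, and a divisor can be one-sided, like the core of a Möbius band. Asking first which $U_j$ to use would waste hidden variables. We instead construct questions that resolve a sign in some places and reduce the number of charts needed in the others. The term *wall* is adapted from Acquistapace, Andradas, and Broglia (1999).

### States and Budgets

**Definition 3.** A **state** consists of a set $\Omega'\subseteq\Omega$, finitely many coordinates, and finitely many walls.

- The **coordinates** are functions in $k(V)$, regular and bounded on $\Omega'$, that include those of $M$. They embed $\Omega'$ in a Euclidean space, where its closure $C$ is compact. "Polynomial" will mean polynomial over $k$ in the coordinates.
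- A **wall** $(L,s)$ assigns to each $x\in C$ a line $L_x$ through the origin of a fixed Euclidean space, and a vector $s(x)\in L_x$. Both $s$ and the orthogonal projection onto $L_x$ are polynomial, and $s$ has no zero in $\Omega'$.

An **orientation** of a wall on a subset of $C$ is a continuous choice of unit vector $u(x)\in L_x$. It gives the wall the **sign** $\operatorname{sgn}\langle s,u\rangle$. The **rank** $\operatorname{rk}(x)$ is the number of walls with $s(x)=0$.

**Definition 4.** A state has **budget** $h$ if:

(a) near each point of $C$, the value of $f$ on $\Omega'$ is a function of the signs of the walls, taken in local orientations;

(b) there is an upper semicontinuous **index** $\iota:C\to\mathbb N$ such that $\operatorname{rk}+\iota\le h$ and all walls are orientable on each level set of $\iota$.

The rank is also upper semicontinuous. We use the following observation, familiar from the product inequality for Lusternik–Schnirelmann category (Fox 1941). On a level set of a sum of upper semicontinuous integer functions, each summand is locally constant: none can increase near a point, so none can decrease. It therefore suffices to check orientability on sets where all the summands are constant.

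**The initial state.** The set $\Omega$ carries a state with budget $d$. For each $i$, choose forms $F_1,\dots,F_l$ of a common degree $2e$ that generate the ideal sheaf of $D_i$, and put

$$s_i=(F_1,\dots,F_l)\big/\big(\textstyle\sum_c x_c^2\big)^e.$$

On $U_j(\mathbb R)$, the vector $s_i/a_{ij}$ is regular and nowhere zero. It spans a line $L_i$ that does not depend on $j$, and it orients that line. Add the entries of $s_i$ and of the projection $s_is_i^{\mathsf T}/|s_i|^2$ to the coordinates. They extend continuously to $M$.

Condition (a) is (3). Condition (b) follows from (2), with $\iota(x)=\min\{j:x\in U_j\}$.

### Merging Walls

The next proof uses pairwise blow-ups, as Pirutka (2011) does. The additional point is that they preserve the budget.

**Proposition 4.** *A state with budget $h$ can be replaced by a state on the same $\Omega'$ that has budget $h$ and at most $h$ walls.*

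*Proof.* We first show that two walls $(L_1,s_1)$ and $(L_2,s_2)$ can be replaced by walls with vectors

$$v=(s_1,s_2),\qquad t=s_1s_2^{\mathsf T}/|v|^2.$$

Add the entries of $P=vv^{\mathsf T}/|v|^2$ to the coordinates. The new closure $C'$ projects to $C$, and we pull all the old data back. By continuity, at every point of $C'$, $P$ is the projection onto a line $L\subseteq L_1\oplus L_2$ containing $v$. Its off-diagonal block is $t$. So $(L,v)$ and $(L_1\otimes L_2,t)$ are walls.

Given orientations $u_1,u_2$ of the old walls, write a unit vector of $L$ as $(c_1u_1,c_2u_2)$. Then, for a scalar $y$,

$$s_1=yc_1u_1,\qquad s_2=yc_2u_2,\qquad t=c_1c_2\,u_1u_2^{\mathsf T}.$$

Locally, one of $c_1,c_2$ has constant nonzero sign. The signs of $y$ and $c_1c_2$ therefore determine both old signs, which proves (a).

Let $r$ count the vanishing walls other than these two. The open set $\{r+\iota\le h-2\}$ contains $\{v=0\}$. By compactness, it contains $\{|v|\le\delta\}$ for some $\delta>0$. Define

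$$\iota'=\iota+\mathbf 1\big[|v|=\delta\big]+\mathbf 1\big[|v|\le\delta,\ |t|=\tfrac12\big].$$

Each summand is upper semicontinuous.

Where $|v|>\delta$, the rank and index are unchanged. Where $|v|\le\delta$, at most one of $v=0$ and $|v|=\delta$ holds, and at most one of $t=0$ and $|t|=\frac12$ holds. There the new rank plus $\iota'$ is at most $r+\iota+2\le h$.

Now consider a set on which the three summands are constant. The old lines, and hence $L_1\otimes L_2$, are orientable on it. If $|v|=\delta$ on the set, then $v$ orients $L$. Otherwise the set splits into the relatively open parts $|v|>\delta$ and $|v|<\delta$. On the first part, $v$ orients $L$. On the second part, there are two cases:

- $|c_1c_2|=\frac12$ throughout, and we orient $L$ by $c_1>0$;
- $|c_1c_2|<\frac12$ throughout, so $c_1+c_2\neq0$, and we orient $L$ by $c_1+c_2>0$.

This proves (b).

If there are $l>h$ walls, they have no common zero, since $\operatorname{rk}\le h$. Apply the replacement to $s_1,s_2$, then to $v,s_3$, and so on. We still have $l$ walls, and one has the nowhere-zero vector $(s_1,\dots,s_l)$. Its sign is locally constant, so it can be deleted. Repeat until at most $h$ walls remain. □

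### Spending One Hidden Variable

**Proposition 5.** *Given a state on $\Omega'$ with budget $h\ge1$, there is a nonzero $a\in k(V)$, regular on $\Omega'$, such that $\Omega'\cap\{a>0\}$ and $\Omega'\cap\{a<0\}$ both carry states with budget $h-1$.*

*Proof.* By Proposition 4, assume there are at most $h$ walls. If there are none, or if $\Omega'$ is empty, take $a=1$ and index 0. Otherwise let $(L,s)$ be the first wall. Let $r\le h-1$ count the other walls that vanish at a point.

*A shifted index.* For $1\le j\le h$, the set $\{\iota=j\}$ is closed in the open set $\{\iota\le j\}$. Extend its orientations by Tietze's theorem, project them onto the lines, and normalize. This gives an open set $O_j\supseteq\{\iota=j\}$ on which all walls are orientable. Shrink $O_j$ so that $\operatorname{rk}\le h-j$ on it.

On $O=\bigcup_jO_j$, put $\kappa(x)=\min\{j:x\in O_j\}-1$. Then $\kappa$ is upper semicontinuous, and

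$$\operatorname{rk}+\kappa\le h-1\quad\text{on }O.\tag{5}$$

The open sets $O$ and $S=\{\iota=0\}$ cover $C$. Choose a continuous $\theta:C\to[0,3]$ that is 0 outside $O$ and 3 outside $S$.

*The question.* Consider the compact sets

$$Z=\{s=0,\ \theta\le2\},\qquad B_c=\{\theta=c,\ r+\kappa\ge h-1\}\quad(c=1,2).$$

By (5), $s$ has no zero in $B_1\cup B_2$, so the three sets are disjoint. Also $Z\subseteq S$, so $L$ has an orientation $u$ on $Z$.

Take the vector function equal to $u$ on $Z$, to $-s$ on $B_1$, and to $s$ on $B_2$. Extend it continuously to $C$, approximate it by a polynomial with rational coefficients, and project onto $L$. We get a polynomial vector $A\in L$ such that, for $a=\langle s,A\rangle$,

$$A\ne0\text{ on }Z,\qquad a<0\text{ on }B_1,\qquad a>0\text{ on }B_2.$$

Adding a small rational multiple of $s$ to $A$ if necessary, we may assume $a\neq0$ in $k(V)$.

*The new states.* Fix an answer $\eta=\pm1$. Let $c=1$ if $\eta=1$, and $c=2$ otherwise. The closure $C'$ of $\Omega'\cap\{\eta a>0\}$ avoids $B_c$.

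Replace $s$ by $s'=s+\eta A$. On $C'$, the vectors $s$ and $\eta A$ lie on one line and have nonnegative inner product. So $s'$ points the same way as $s$ wherever $s\ne0$, which preserves (a). Moreover, $s'$ vanishes only where both $s$ and $A$ vanish, and hence nowhere in $\{\theta\le2\}$. On $C'$, define

$$\iota'=\kappa\,\mathbf 1[\theta\ge c]+\mathbf 1[\theta=c],$$

where the first summand is 0 for $\theta<c$. Both summands are upper semicontinuous. The new rank plus $\iota'$ is:

- $r\le h-1$, where $\theta<c$;
- $r+\kappa+1\le h-1$, where $\theta=c$, because $C'$ avoids $B_c$;
- at most $h-1$, where $\theta>c$, by (5).

The set where both summands vanish is the disjoint union of the relatively open sets $\{\theta<c\}\subseteq S$ and $\{\theta>c,\ \kappa=0\}\subseteq O_1$. Every other set on which both summands are constant lies in a single $O_j$. The walls are therefore orientable as (b) requires. □

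**Proposition 6.** *Every function of the form (1) is generically computed by a $d$-tree whose tests are nonzero elements of $k(V)$. For $d\geq2$, the maximum of $H_{\mathbb Q}(f)$ over definable aggregators is exactly $d$.*

*Proof.* Start from the initial state and apply Proposition 5 $d$ times along each branch. This discards only the zeros of finitely many nonzero functions. Each resulting state has budget 0, so by Proposition 4 we may assume it has no walls.

By (a), the closures of $\Omega'\cap\{f=1\}$ and $\Omega'\cap\{f=-1\}$ are then disjoint compact sets. By Weierstrass approximation, some polynomial with rational coefficients is positive on the first and negative on the second. This is the final test. (Take the constant 1 if $\Omega'$ is empty.)

For aggregators, Proposition 2, applied to all the tests of the tree, gives $H_{\mathbb Q}(f)\le d$. Proposition 3 shows that $d$ is attained. □

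## Two-Level Networks

Asking all the questions of the tree at once gives $W_{\mathbb Q}(f)<2^{d+1}$. To reach the correct leading constants, we use a multiplexer. A few hidden variables determine an address, and $Q$ copies the hidden variable stored at that address. Different orthants at one point should receive different addresses, even where the chart changes.

### Consistent Addresses

We arrange this with a game that uses $d$ spare addresses. The number $d$ is suggested by the connectivity of the complexes of colourings of complete graphs (Babson and Kozlov 2006), although we do not use that result.

Let $G=\{\pm1\}^b$ and $m=2^b$. There is one **token** for each element of $G$. The **cells** are the elements of $G$ and $d$ spare cells $*_1,\dots,*_d$. A cell holds at most one token, and initially no token is placed.

The input is $\sigma_j\in G$ and $\tau_j\in\{0,\dots,3m\}$ for $j=0,\dots,d$, with some $\tau_j=3m$. The stages $j=0,\dots,d$ run in order. Stage $j$ executes the first $\tau_j$ steps of a program that has one round for each cell $u\in G$, in a fixed order. With $e$ the token satisfying $e\sigma_j=u$, the round is:

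1. Move the token in $u$, if there is one, to $*_j$.
2. Put $e$ in $u$. Let $v$ be the cell it leaves, if it was placed.
3. Move the token in $*_j$, if there is one, to $v$. If there is no $v$, remove that token.

Step 1 never applies in stage 0, so no cell $*_0$ is needed. A complete stage places every token, and once all tokens are placed none is removed. We can therefore define $\operatorname{addr}(\sigma,\tau)$ as the final cell of the identity token.

**Proposition 7.** *Suppose $|\tau_j-\tau_j'|\le1$ for all $j$, and $\sigma'_j=\gamma\sigma_j$ whenever $\tau_j+\tau'_j>0$. If $\operatorname{addr}(\sigma,\tau)=\operatorname{addr}(\sigma',\tau')$, then $\gamma=1$.*

*Proof.* Relabelling the tokens shows that $\operatorname{addr}(\sigma',\tau')$ is the final cell of token $\gamma$ on input $(\sigma,\tau')$. Call two placements *compatible* if no cell holds different tokens in them. It suffices to show that the runs on $(\sigma,\tau)$ and $(\sigma,\tau')$ end in compatible placements.

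Suppose both runs begin a round in compatible placements with $*_j$ empty. Number the times in the round $0,1,2,3$. In each run:

- Cell $u$ has its initial content at time 0, is empty at time 1, and holds $e$ afterwards.
- Cell $*_j$ is always empty or holds the initial token of $u$.
- Any other cell that initially holds $e$ in either run holds $e$ or nothing at times 0 and 1. It is empty at time 2, and holds the initial token of $u$ or nothing at time 3.
- All remaining cells are unchanged.

The initial tokens of $u$ agree if both exist. So placements of the two runs at times differing by at most 1 are compatible. The cell $*_j$ is empty before stage $j$ and after each of its complete rounds. Induction over rounds and stages completes the proof. □

### The Number of Hidden Variables

**Proposition 8.** *Let $b=d$, or let $b=d-1$ with $k$ real closed. Every function of the form (1) is generically a function $\Phi$ of the signs of*

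$$2^b+d+2(d+1)(b+1)$$

*nonzero elements of $k(V)$, where $\Phi$ depends only on $d$ and $b$. Consequently, every definable aggregator satisfies*

$$W_{\mathbb Q}(f)\le2^d+2d^2+5d+2,\qquad W_{\mathbb R}(f)\le2^{d-1}+2d^2+3d.$$

*Proof.* *Computing an address.* If $b=d$, let $\sigma_j(x)=(\operatorname{sgn}a_{ij}(x))_{i\le d}$. If $b=d-1$, let $\sigma_j(x)=(\operatorname{sgn}(a_{ij}a_{dj})(x))_{i<d}$, which identifies exactly the opposite sign vectors.

Take a partition of unity $\lambda_0,\dots,\lambda_d$ on $M$ with $\operatorname{supp}\lambda_j\subseteq U_j(\mathbb R)$. Choose polynomials $\psi_j$ with rational coefficients such that

$$\big|\psi_j-3m\lambda_j/\max_l\lambda_l\big|<\tfrac12\quad\text{on }M,$$

and such that no $\psi_j$ is a constant in $\mathbb Z+\frac12$. Remove from $\Omega$ the points where some $\psi_j$ lies in $\mathbb Z+\frac12$. Let $\tau_j(x)$ be the integer nearest to $\psi_j(x)$. At each point some $\tau_j$ equals $3m$, so each $x\in\Omega$ has an address.

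Since $3m<2^{b+2}$, each $\tau_j$ has $b+2$ binary digits. Each digit is the sign of $\pm\prod(\psi_j-i-\frac12)$, where the product is over the $i<3m$ at which that digit changes. So $(d+1)(2b+2)$ signs determine the address.

It remains to find, for each of the $2^b+d$ cells, one polynomial whose sign is $f$ at the points with that address. Fix a cell. Let $A$ and $B$ be the closures in $M$ of its points with $f=1$ and $f=-1$. If either is empty, a constant works, so assume neither is.

*Where $A$ and $B$ meet.* Let $z\in Z=A\cap B$, and let $J=\{j:z\in U_j\}$. Choose a neighbourhood of $z$ on which (3) holds and:

- $\tau_j=0$ for $j\notin J$, and each $\tau_j$ varies by at most 1;
- $a_{ij}/a_{il}$ has constant sign for $j,l\in J$;
- $a_{ij}$ has constant sign for $j\in J$ and $z\notin D_i$.

Take two points of the cell in this neighbourhood with different values of $f$. Their vectors $(\operatorname{sgn}a_{ij})_i$ differ by a factor $\gamma\in\{\pm1\}^d$ that does not depend on $j\in J$. By (3), $\gamma\ne1$. By Proposition 7, its image in $G$ is 1.

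For $b=d$ this is impossible, so $Z$ is empty. For $b=d-1$ it forces $\gamma=(-1,\dots,-1)$, so $z\in D_1\cap\dots\cap D_d$. This intersection is finite over $k$, and $k$ is real closed. Hence $Z$ is finite and its points have coordinates in $k$.

In the latter case, $a_{1j},\dots,a_{dj}$ are local coordinates at $z$, for $j\in J$. Near $z$, the sets $A$ and $B$ lie in opposite closed orthants. Linearizing the corresponding signed sum of these coordinates gives a linear form $\ell_z$ on the ambient space and a constant $c>0$ such that, near $z$,

$$\ell_z(x-z)\ge c|x-z|\ \text{ on }A,\qquad \ell_z(x-z)\le-c|x-z|\ \text{ on }B.$$

After decreasing $c$, we may take $\ell_z$ to be rational.

*Separating $A$ from $B$.* We glue these local separators, in the manner of Averkov and Bröcker (2010). Put

$$\pi=\prod_{z\in Z}|x-z|^2,\qquad q_0=\sum_{z\in Z}\ell_z(x-z)\prod_{z'\in Z\setminus\{z\}}|x-z'|^2.$$

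For empty $Z$, these are 1 and 0. In an open neighbourhood of $Z$, we have $q_0\ge\pi$ on $A$ and $q_0\le-\pi$ on $B$.

The function $\Delta=\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,A)$ is nonnegative on $A$ and nonpositive on $B$. On the part of $A\cup B$ outside the neighbourhood, $\pi$ and $|\Delta|$ are bounded away from zero. So for large $\Lambda$, the function $q_0+\pi\Lambda\Delta$ is at least $\pi$ on all of $A$ and at most $-\pi$ on all of $B$.

Replace $\Lambda\Delta$ by a rational polynomial at uniform distance less than 1 from it on $M$. The result is a polynomial over $k$ that is positive on $A\setminus Z$ and negative on $B\setminus Z$. Since $Z\subseteq D$ is disjoint from $\Omega$, this is the required polynomial.

For aggregators, apply Proposition 2, once with $k=\mathbb Q$ and once with $k$ the real algebraic numbers. □

Propositions 3 and 8 show that irrational weights asymptotically halve the worst-case width. A real polynomial can treat each point of $D_1\cap\dots\cap D_d$ separately. A rational polynomial that vanishes at one such point must also vanish at its conjugates.

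## Beyond Counts of a Unary Parent

Proposition 8 with $k=\mathbb R$ describes every semialgebraic subset of $\mathbb R^d$ generically by $2^{d-1}+O(d^2)$ signs. For $d\ge2$, some sets require more than $2^{d-1}$. This follows from the real case of Proposition 3, whose test points avoid any given hypersurface if we include its equation when choosing $B$ and the $\alpha'_j$. We can also remove the word "generically".

**Proposition 9.** *Every semialgebraic subset of $\mathbb R^d$ is a union of sign conditions ($<$, $=$, $>$) on a family of at most $2^d+O(d^3)$ polynomials.*

*Proof.* Start with $Y_d=\mathbb R^d$. Given an algebraic set $Y_e$ of dimension at most $e\ge1$, apply Proposition 8 on each $e$-dimensional irreducible component, omitting the defining polynomials that vanish on it. Clear denominators as before.

The table $\Phi$ is the same for all components. So corresponding polynomials $q^{(i)}$ can be combined as $\sum_ih_i^2q^{(i)}$, where $h_i$ vanishes on the other components but not identically on the $i$th. This decides membership on $Y_e$ outside an algebraic subset $Y_{e-1}$ of dimension at most $e-1$. One more polynomial defines $Y_{e-1}$, and one decides membership on the finite set $Y_0$. The total is $1+\sum_{e=1}^d(2^{e-1}+2e^2+3e+1)$. □

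For a binary parent, the range no longer bounds the number of hidden variables.

**Example 4.** Let the parent be a Boolean PRV $E(x,y)$. Consider inputs in which the population has $d$ nonempty layers, and $E(x,y)$ says that $x$ is in a higher layer than $y$. Let $S_1(x)$ be *True*, and let $S_{i+1}(x)$ be the OR over $y$ of $E(x,y)\wedge S_i(y)$. These hidden PRVs identify the layers, so a hard network can decide whether the first layer is a largest one.

On these inputs, a hard network with $N$ hidden variables and no logical variables in them is an $N$-tree in the layer sizes. Example 2 gives $2^{N+1}-1\ge d-1$, and $d$ is arbitrary.

## Conclusion

We have answered the three opening questions for deterministic aggregators of a $d$-valued unary parent:

- The range bounds the number of hidden variables. With rational weights, exactly $d$ are needed in the worst case.
- Restricting the network to two levels raises this number to $2^d+O(d^2)$.
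- Irrational weights lower the two-level number to $2^{d-1}+O(d^2)$, and lower the unrestricted worst case by at most one.

We have not decided whether the unrestricted worst case for real weights is $d-1$ or $d$, and we have not determined the lower-order terms for two levels. Our constructions use resolution of singularities and polynomial approximation, so they give no useful bound on the number of logical variables in a WPF. The trade-off between that number and the number of hidden variables remains open.
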